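# SHORT PROOFS OF POSTERIOR REGRET CERTIFICATES FOR QUADRATIC COMPOSITES BY SCALAR MAJORANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem transfers posterior regret probabilities for squared-norm losses across a continuous cell of Gaussian-process hyperparameters. We give a shorter, self-contained proof with the same hypotheses and the same explicit constants. The constants are derivatives of a few scalar functions that copy the formulas for the posterior. One majorant lemma therefore replaces the separate differentiation of the covariance, inverse, gain, posterior factor and contrast coefficients. The terminal certification guarantee then follows from a product of two conditional probabilities, which also improves the sum of the posterior and simulation risks to their maximum. We also shorten the proofs of the two accompanying theorems on two-design posteriors.

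## 1 INTRODUCTION

A posterior regret certificate bounds the probability that a recommended design is far from optimal. When kernel hyperparameters are uncertain, the bound must hold for a family of posteriors. Anonymous (2026), called *the source* below, obtains such a bound for squared-norm losses. Its main result, Theorem 1, compares every posterior in a parameter cell with a single anchor.

Most of that proof concerns derivatives. Sixteen identities are written out and estimated term by term, producing a long recursion of constants. Yet these estimates share one form. For example, if $x_k$ and $y_k$ bound the $k$th derivatives of operators $X$ and $Y$, then
$$\|(XY)''\|\le x_2y_0+2x_1y_1+x_0y_2 .$$
The right side is itself the second derivative of a product of scalar functions. The whole recursion can thus be obtained by substituting scalar functions into the undifferentiated posterior formulas.

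We proceed in three steps. Section 3 uses this observation to prove the main theorem, with Appendix A as its only supporting material. Section 4 deduces a stronger terminal guarantee without selecting a measurable witness cell. Sections 5 and 6, which the main theorem does not need, treat the two-design results. Theorems 1–4 are numbered as in the source, and none of its lemmas is assumed.

The model is unchanged. It has finitely many designs, independent RBF channels, known positive noise and a correctly specified prior.

## 2 RELATED WORK

**Posterior-regret certification.** The statements, constants and reduction to quadratic contrasts come from the source, whose proofs are the only earlier ones we know. Wilson (2024) develops simulation-based regret stopping and adds a model risk to an estimation risk. The coupling combines Fourier features (Rahimi & Recht, 2007) with pathwise conditioning (Wilson et al., 2021).

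**Quadratic concentration.** The tail estimate inside Theorem 1 follows Laurent & Massart (2000). Its signed noncentral form appears in Bechar (2009). We derive it in place by the same exponential-moment method and claim no new inequality.

**Majorants.** Dominating derivatives by those of a scalar function is Cauchy's method of majorants; see Krantz & Parks (2002). Our observation is that its second-order version gives exactly the source's constants, in all four norms.

**Testing and posterior expansions.** Requiring every cell to pass is an intersection–union test (Berger, 1982). Retention uses a mixture likelihood ratio, as in Robbins (1970). Expanding the prior against a standardized likelihood is also classical (Johnson, 1970; Weng & Woodroofe, 2000).

**Comparison of proofs.** We keep the source's coupling, Taylor step and union bound. The replacements are as follows.

| Result | Source's argument | Argument here |
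|---|---|---|
| Theorem 1 | Sixteen derivative identities, estimated in three stages | One majorant lemma and substitution |
| Theorem 2 | Measurable witness cell and three failure events | Product of two conditional probabilities |
| Theorem 3 | Explicit gradient and coordinates for the coupling | Monotonicity and a $2\times2$ spectrum |
| Theorem 4 | Score bounds and expansion of a singular quotient | Expansion of one exponential weight |

## 3 EVENT TRANSFER FROM SCALAR MAJORANTS

Take designs $x_1,\dots,x_N$ with $N\ge2$, and $m\ge1$ channels. For $\theta=(\log a,\log\ell)$, the latent vector $h\in\mathbb R^{Nm}$ has prior $\mathcal N(m_0,C_\theta)$, where
$$C_\theta[(i,k),(j,l)]=\mathbf 1_{k=l}\,a^2e^{-\|x_i-x_j\|^2/(2\ell^2)} .$$
Design $i$ has loss $f_h(i)=\|h(i)\|^2/m$. Fix a recommendation $i_\star$ and an observed value $y\in\mathbb R^n$ of $Hh+\sigma\xi$, where $\sigma>0$ and $\xi$ is independent standard Gaussian noise.

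Let row $(i,k)$ of $F_\theta$ be the function $z\mapsto a\exp(\mathrm i z^\top x_i/\ell)$, placed in the $k$th of $m$ orthogonal copies of complex $L^2(\mathcal N(0,I))$. We regard these as real Hilbert spaces. Suppressing $\theta$, put
$$V=HCH^*+\sigma^2I,\quad G=CH^*V^{-1},\quad \mu=m_0+G(y-Hm_0),\quad A=[F-GHF,\,-\sigma G].\tag{1}$$
Let $W$ be an isonormal process on the sum of the feature space and $\mathbb R^n$. Then $h_\theta=\mu+AW$ has the posterior law (Appendix A.1). Write
$$R_\theta=f_{h_\theta}(i_\star)-\min_i f_{h_\theta}(i),\qquad p_\theta(\varepsilon)=\Pr(R_\theta>\varepsilon).$$

For $x\ne i_\star$, let $S_xh=(h(i_\star),h(x))$, $A_x=S_xA$, $\mu_x=S_x\mu$ and $J=\operatorname{diag}(I_m,-I_m)/m$. The contrast $f_{h_\theta}(i_\star)-f_{h_\theta}(x)=\langle S_xh_\theta,JS_xh_\theta\rangle$ has mean, linear coefficient and quadratic coefficient
$$q_x=\langle\mu_x,J\mu_x\rangle+\langle A_x,JA_x\rangle_{\rm HS},\qquad b_x=2A_x^*J\mu_x,\qquad T_x=A_x^*JA_x.\tag{2}$$

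**The constants.** Fix a compact convex cell $D$ and $c\in D$, with $\|\theta-c\|_\infty\le r$ on $D$. For a real function $\mathsf x(s)$ smooth near zero, write $\mathsf x_k=\mathsf x^{(k)}(0)$. We say that $\mathsf x$ *majorizes* a map $X$, written $X\prec\mathsf x$, if $X$ is smooth in $\theta$ and
$$\|D_u^kX(\theta)\|\le\mathsf x_k\qquad(k=0,1,2,\quad\theta\in D,\quad\|u\|_\infty\le1).$$
Operators carry the operator norm unless we write $\prec_{\rm HS}$.

Let $a_+=\max_Da$ and $z_i=\|x_i\|/\min_D\ell$. Set $\mathsf p(s)=\mathsf p_0+\mathsf p_1s+\mathsf p_2s^2/2$, where
$$\mathsf p_0=a_+\sqrt{Nm},\quad \mathsf p_1=a_+\sqrt{m\textstyle\sum_i(1+z_i^2)},\quad \mathsf p_2=a_+\sqrt{m\textstyle\sum_i(1+7z_i^2+3z_i^4)} .$$
For a given $x$, the scalar counterparts of (1) are
$$\mathsf g=\frac{\|H\|\,\mathsf p^2}{\sigma^2-\|H\|^2(\mathsf p^2-\mathsf p_0^2)},\qquad \mathsf v=\|S_xm_0\|+\|y-Hm_0\|\,\tilde{\mathsf g},$$
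$$\mathsf a=\tilde{\mathsf p}+\big(\|H\|\,\mathsf p+\sigma\sqrt{\min(2m,n)}\big)\,\tilde{\mathsf g}.$$
By default, $(\tilde{\mathsf p},\tilde{\mathsf g},\mathsf e)=(\mathsf p,\mathsf g,\mathsf a)$. Any sharper choices satisfying $S_xF\prec_{\rm HS}\tilde{\mathsf p}$, $S_xG\prec\tilde{\mathsf g}$ and $A_x\prec\mathsf e$ are allowed.

**Theorem 1 (Event transfer across a cell).** *For each competitor $x$,*
$$q_x\prec\frac{\mathsf v^2+\mathsf a^2}{m},\qquad b_x\prec\frac{2\mathsf e\mathsf v}{m},\qquad T_x\prec_{\rm HS}\frac{\mathsf a\mathsf e}{m},\qquad T_x\prec\frac{\mathsf e^2}{m}.\tag{3}$$
*Label these four maps and norms $M,L,F,O$. For each label $K$ and all $\|u\|_\infty\le1$, let $K_{1x}$ bound the first directional derivative at $c$, and let $K_{2x}$ bound the second throughout $D$. These may be the bounds (3) or any other valid ones. For $0<\rho<1$, put*
$$\bar K_x=rK_{1x}+\tfrac12r^2K_{2x},\qquad t=\log\frac{N-1}{\rho},$$
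$$\eta_D=\max_{x\ne i_\star}\Big\{\bar M_x+2\sqrt{(\bar F_x^2+\bar L_x^2/2)\,t}+2\bar O_xt\Big\}.$$
*Then, for all $\theta\in D$ and all $\varepsilon$,*
$$\Pr(R_\theta-R_c>\eta_D)\le\rho,\qquad p_\theta(\varepsilon)\le\min\{1,\,p_c(\varepsilon-\eta_D)+\rho\}.$$
*If $t=\log(2(N-1)/\rho)$ is used in $\eta_D$, then*
$$|p_\theta(\varepsilon)-p_c(\varepsilon)|\le\min\{1,\,\Pr(|R_c-\varepsilon|\le\eta_D)+\rho\}.$$

The derivatives at zero of the functions in (3) are exactly the constants in the source's Appendix B.3. For instance, the third function gives $F_{2x}=(\mathsf a_2\mathsf e_0+2\mathsf a_1\mathsf e_1+\mathsf a_0\mathsf e_2)/m$.

*Proof.* Appendix A.2 obtains (3) by substitution. Fix $\theta$ and $x$, drop the subscript $x$, and let $\Delta$ denote the increment from $c$ to $\theta$. Taylor's formula gives
$$|\Delta q|\le\bar M,\qquad\|\Delta b\|\le\bar L,\qquad\|\Delta T\|_{\rm HS}\le\bar F,\qquad\|\Delta T\|_{\rm op}\le\bar O.$$
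Diagonalize $\Delta T$ on the finite-dimensional span of the rows of $A_\theta$ and $A_c$. Let $\lambda_k$ be its eigenvalues, and let $d_k$ and $\zeta_k$ be the coordinates of $\Delta b$ and $W$ in an orthonormal eigenbasis. The $\zeta_k$ are independent standard normals. The contrast changes by $\Delta q+Q$, where
$$Q=\sum_k\{\lambda_k(\zeta_k^2-1)+d_k\zeta_k\}.$$

Put $w=\sqrt{(\bar F^2+\bar L^2/2)/t}$ and $\kappa=w+2\bar O$. If $w=0$, then $Q=0$. Otherwise $\kappa-2\lambda\ge w>0$ for $|\lambda|\le\bar O$, and completing the square gives
$$\kappa\log\mathbb Ee^{Q/\kappa}=\sum_k\left\{\int_0^{\lambda_k}\frac{2\lambda\,d\lambda}{\kappa-2\lambda}+\frac{d_k^2/2}{\kappa-2\lambda_k}\right\}\le\sum_k\frac{\lambda_k^2+d_k^2/2}{w}\le tw .$$
Markov's inequality yields $\Pr(Q>tw+t\kappa)\le e^{-t}$. Since $\bar M+tw+t\kappa\le\eta_D$, each contrast increases by more than $\eta_D$ with probability at most $e^{-t}$.

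Regret is the maximum of zero and the $N-1$ contrasts. Hence $\Pr(R_\theta-R_c>\eta_D)\le(N-1)e^{-t}$. Outside this event, $R_\theta>\varepsilon$ forces $R_c>\varepsilon-\eta_D$, which proves the one-sided claims.

The same argument applies to $-Q$. With the larger $t$, we thus have $|R_\theta-R_c|\le\eta_D$ with probability at least $1-\rho$. On that event, the indicators of $R_\theta>\varepsilon$ and $R_c>\varepsilon$ can differ only if $|R_c-\varepsilon|\le\eta_D$. □

The first-derivative bounds in (3) hold on all of $D$. When those bounds are used, the mean value inequality lets us omit the $r^2$ terms.

## 4 CERTIFICATION WITHOUT ADDING THE TWO RISKS

Fix a true parameter $\theta_*$ in a compact rectangle $\Theta$, and draw $h\sim\mathcal N(m_0,C_{\theta_*})$. For a fixed number of rounds, observe $Y_k=H_kh+\sigma\xi_k$ with fresh standard Gaussian noise. Each $H_k$ is a measurable function of earlier observations and an independent seed $S$. This function does not depend on $\theta_*$.

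Let $Z=(S,Y)$ be the history, and let $L_\theta$ be the density of $Y$ given $S$ under $\theta$. For a fixed probability measure $\pi$ on $\Theta$ and $0<\delta_{\rm ret}<1$, retain
$$\mathcal R(Z)=\{\theta:L_\theta(Z)\ge\delta_{\rm ret}L_\pi(Z)\},\qquad L_\pi=\int L_\theta\,\pi(d\theta).$$

Choose the following measurably from $Z$: a recommendation, a tolerance $\varepsilon$, and finitely many cells $D_j$ covering $\mathcal R(Z)$. Each cell has an anchor $c_j$, a budget $\rho_j$ and a shift $\eta_j$ as in Theorem 1, also measurable in $Z$. Put $q_j=p_{c_j}(\varepsilon-\eta_j\mid Z)$.

Fix $\alpha,\beta\in(0,1)$. Using $Z$ and simulation randomness that is conditionally independent of $h$ given $Z$, compute bounds $U_j$ with
$$\Pr(U_j<q_j\mid Z)\le\beta.\tag{4}$$
For example, the mean $\hat q$ of $K$ independent Bernoulli$(q)$ variables satisfies $\Pr(\hat q<q-s)\le e^{-2Ks^2}$ for $s>0$ (Hoeffding, 1963). Thus $U_j=\min\{1,\hat q_j+\sqrt{\log(1/\beta)/(2K_j)}\}$ satisfies (4) when $\hat q_j$ comes from $K_j(Z)$ independent draws at the anchor. A certificate is issued only if $U_j+\rho_j\le\alpha$ for all $j$.

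**Theorem 2 (False certification at a fixed time).** *With $\bar\alpha=\max\{\alpha,\beta\}$,*
$$\Pr_{\theta_*}\{\text{certificate issued and }f_h(i_\star)-\min_if_h(i)>\varepsilon\}\le\bar\alpha+(1-\bar\alpha)\delta_{\rm ret}.$$

This is at most the source's bound $\min\{1,\alpha+\delta_{\rm ret}+\beta\}$. Given the history, certification and large regret are independent, and one of the two is unlikely whenever the truth is retained. Appendix B gives the details.

## 5 LOCAL AMBIGUITY AND THE LOGARITHMIC PENALTY

Now take $m=1$, $m_0=0$, distinct designs $\pm d/2$, recommendation 1 and $\varepsilon>0$. Under the prior, $X_\pm=(h_1\pm h_2)/\sqrt2$ are independent with variances $v_\pm=a^2(1\pm e^{-d^2/(2\ell^2)})$. The contrast is $2X_+X_-$. We abbreviate $p_\theta(\varepsilon)$ to $p_\theta$.

In this section, the only observation is $X_++\sigma\xi=y$. Let $D_r=c+[-r,r]^2$. Let $O_r,F_r,L_r$ be the suprema over $D_r$ of $\|\Delta T\|_{\rm op}$, $\|\Delta T\|_{\rm HS}$ and $\|\Delta b\|$. The contrast has posterior mean zero, so the optimized transfer bound is
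$$B_{\rm conc}=\inf_{0<\rho<1}\min\{1,\,p_c(\varepsilon-\eta_r(\rho))+\rho\},$$
$$\eta_r(\rho)=2\sqrt{(F_r^2+L_r^2/2)\log(1/\rho)}+2O_r\log(1/\rho).$$

**Theorem 3 (Local sharpness).** *The gradient $g$ of $p_\theta$ at $c$ is nonzero. Both $\sup_{D_r}(p_\theta-p_c)$ and $\sup_{D_r}|p_\theta-p_c|$ equal $r\|g\|_1+O(r^2)$. If $H_p$ bounds the directional Hessian on $D_{r_0}$, then for $r\le r_0$,*
$$0\le\min\{1,\,p_c+r\|g\|_1+H_pr^2/2\}-\sup_{D_r}p_\theta\le H_pr^2 .$$
*The contrast density $f_c(\varepsilon)$ and the slope $o_c=\sup_{\|u\|_\infty\le1}\|D_uT(c)\|_{\rm op}$ are positive, and as $r\downarrow0$,*
$$B_{\rm conc}-p_c\sim2f_c(\varepsilon)\,o_c\,r\log(1/r).$$

The proof in Appendix C reads $\|T_\theta\|_{\rm op}$ from the posterior covariance, so it needs no coordinates for the coupling.

## 6 NARROWING UNDER INFORMATIVE OBSERVATIONS

Keep the two-design model, but observe both $X_\pm$ with independent Gaussian noise of variance $t$. Call the observed values $y_\pm$. For a compact parameter set $K$, write $\operatorname{osc}_K=\sup_K-\inf_K$. Let $\varphi$ be the standard normal density.

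**Theorem 4 (Rates of narrowing).** *The following hold as $t\downarrow0$.*

1. *Uniformly over bounded $y$, $\operatorname{osc}_Kp=O(\sqrt t)$.*
2. *Uniformly over bounded $y$ with $|2y_+y_--\varepsilon|\ge\gamma>0$, $\operatorname{osc}_Kp\le Ce^{-c_0/t}$ for some $C,c_0>0$.*
3. *If $y_\pm>0$ are fixed and $\varepsilon=2y_+y_-$, then*
$$\operatorname{osc}_Kp=\frac{\varphi(0)y_+y_-}{\|y\|}\operatorname{osc}_K(v_+^{-1}+v_-^{-1})\sqrt t+O(t).$$
*The coefficient is positive if $K$ contains two amplitudes at one length scale.*
4. *Under $n$ repeated observations at each design, $\operatorname{osc}_Kp$ almost surely decays exponentially in $n$, with random constants.*

Appendix D standardizes by the likelihood, which does not involve $\theta$. The event then stays fixed as $\theta$ varies, and only the prior weight has to be expanded.

## 7 DISCUSSION AND LIMITATIONS

The saving in Theorem 1 lies in the coefficient bounds, which occupy most of the original proof. Its probabilistic step remains the classical one. The RBF kernel enters only through $F\prec_{\rm HS}\mathsf p$, so the same proof covers any smooth prior factor with a known majorant.

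Theorem 2 still bounds a joint probability at a fixed time under a correct model. We do not revisit the source's numerical comparisons or its supplementary refinements, such as the differentiated boundary remainder.

## A THE COMMON FACTOR AND ITS MAJORANTS

### A.1 Posterior law and prior bound

The Gaussian characteristic function gives $FF^*=C$. With $\Psi=[HF,\sigma I]$, we can therefore realize the centered data as $\Psi W$ and the centered latent vector as $[F,0]W=AW+G\Psi W$. Since $A\Psi^*=CH^*-GV=0$, the term $AW$ is independent of the data. The posterior is thus the law of $\mu+AW$.

We next check, as the source does, that $F\prec_{\rm HS}\mathsf p$. A row of $F$ is $\psi=ae^{\mathrm i\tau}$ with $\tau=z^\top x_i/\ell$. Each parameter derivative of $\psi$ is bounded, locally uniformly in $\theta$, by a polynomial in $\|z\|$. Dominated convergence makes $F$ smooth in HS norm. For $\|u\|_\infty\le1$,
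$$|D_u\psi|^2=a^2|u_1-\mathrm iu_2\tau|^2\le a^2(1+\tau^2),$$
$$|D_u^2\psi|^2=a^2|(u_1-\mathrm iu_2\tau)^2+\mathrm iu_2^2\tau|^2\le a^2(1+7\tau^2+\tau^4).$$
In the second line, the coefficient of $\tau^2$ is $2u_1^2u_2^2-4u_1u_2^3+u_2^4\le7$. Now use $\mathbb E\tau^2\le z_i^2$ and $\mathbb E\tau^4\le3z_i^4$, and sum over the rows.

### A.2 Substitution

**Lemma 5 (Majorant rules).** *Let $X\prec\mathsf x$ and $Y\prec\mathsf y$. Then $X+Y\prec\mathsf x+\mathsf y$, and $XY\prec\mathsf x\mathsf y$ for any bilinear product with $\|XY\|\le\|X\|\|Y\|$. If $X$ takes values in invertible matrices and $\|X^{-1}\|\le1/\kappa$ on $D$, then $X^{-1}\prec1/(\kappa+\mathsf x_0-\mathsf x)$.*

*Proof.* All three operations preserve smoothness. The first two bounds are the triangle inequality and Leibniz's rule. For the third, let $\mathsf w=1/(\kappa+\mathsf x_0-\mathsf x)$, so that $\mathsf w_0=1/\kappa$. Applying Leibniz's rule to $X^{-1}X=I$ and to $\mathsf w\cdot(\kappa+\mathsf x_0-\mathsf x)=1$ gives, for $k=1,2$,
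$$\kappa\|D_u^kX^{-1}\|\le\sum_{i<k}\binom ki\|D_u^iX^{-1}\|\,\mathsf x_{k-i},\qquad\kappa\,\mathsf w_k=\sum_{i<k}\binom ki\mathsf w_i\,\mathsf x_{k-i}.$$
Induction on $k$ finishes the proof. □

*Proof of (3).* From $F\prec_{\rm HS}\mathsf p$ we get $C\prec\mathsf p^2$ and $V\prec\sigma^2+\|H\|^2\mathsf p^2$. Because $V\succeq\sigma^2I$, the inverse rule applies with $\kappa=\sigma^2$, and hence $G\prec\mathsf g$.

A $2m\times n$ matrix has HS norm at most $\sqrt{\min(2m,n)}$ times its operator norm. Also, $\|XY\|_{\rm HS}\le\|X\|_{\rm op}\|Y\|_{\rm HS}$. Substitution in (1) therefore gives $\mu_x\prec\mathsf v$ and $A_x\prec_{\rm HS}\mathsf a$. The default choices of $\tilde{\mathsf p},\tilde{\mathsf g},\mathsf e$ are valid because $\|S_x\|=1$ and the HS norm dominates the operator norm. Substitution in (2), with $\|J\|=1/m$, gives (3). □

## B THE TERMINAL GUARANTEE

*Proof of Theorem 2.* Given the seed, the joint law of $(h,Y)$ under $\theta$ is
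$$\mathcal N(m_0,C_\theta)(dh)\prod_k\varphi_\sigma\big(y_k-H_k(S,y_{<k})h\big)\,dy,$$
where $\varphi_\sigma$ is the noise density. At a fixed history, the $H_k$ are constant matrices. Bayes' formula thus gives the posterior of Section 3, with these matrices stacked.

Since $L_\pi$ is a probability density in $y$,
$$\Pr(\theta_*\notin\mathcal R\mid S)=\int_{\{L_{\theta_*}<\delta_{\rm ret}L_\pi\}}L_{\theta_*}\,dy\le\delta_{\rm ret}.$$

By conditional independence, the probability of a false certificate given $Z$ is
$$p_{\theta_*}(\varepsilon\mid Z)\cdot\Pr(\text{certificate issued}\mid Z).\tag{5}$$
Almost every history satisfies (4) for all $j$. Fix such a history with $\theta_*\in\mathcal R(Z)$, and take any cell $D_j$ containing $\theta_*$. If the first factor in (5) exceeds $\alpha$, Theorem 1 gives $q_j+\rho_j>\alpha$. Certification then requires $U_j<q_j$, so the second factor is at most $\beta$.

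Thus (5) is at most $\bar\alpha$ when the truth is retained, and at most one otherwise. Averaging over $Z$ proves the theorem. □

## C LOCAL SHARPNESS

*Proof of Theorem 3.* Put $w=v_+/(v_++\sigma^2)$. The posterior coordinates are independent, with $X_+\sim\mathcal N(wy,\sigma^2w)$ and $X_-\sim\mathcal N(0,v_-)$. Hence $p_\theta$ is smooth, being the integral over a fixed set of a smoothly parameterized nondegenerate Gaussian density. Taylor's formula gives
$$|p_{c+ru}-p_c-r\,g^\top u|\le H_pr^2/2 .$$
Maximizing over $\|u\|_\infty\le1$ proves both expansions and the displayed inequalities.

**Positivity.** The contrast has the law of $s|\zeta_1+\nu|\zeta_2$, where $s=2\sigma\sqrt{wv_-}$, $\nu=|y|\sqrt w/\sigma$ and $\zeta_1,\zeta_2$ are independent standard normals. With $U=\varepsilon/(s|\zeta_1+\nu|)$, we have $p=\mathbb E\overline\Phi(U)$, where $\overline\Phi$ is the normal upper tail. Since $u\varphi(u)$ is bounded, we may differentiate under the expectation:
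$$s\,\partial_sp=\varepsilon f_\theta(\varepsilon)=\mathbb E[U\varphi(U)]>0.$$
Moreover, $p$ is nondecreasing in $\nu\ge0$, because $\partial_\nu\Pr(|\zeta_1+\nu|\le z)=\varphi(z+\nu)-\varphi(z-\nu)\le0$ for $z\ge0$. Raising $\log a$ does not decrease $\nu$, and it raises $\log s$ at rate at least one. So $\partial p/\partial\log a\ge\varepsilon f_c(\varepsilon)>0$ at $c$.

The nonzero eigenvalues of $T=A^*JA$ are those of $JAA^*$. In the coordinates $X_\pm$, this matrix is $\left(\begin{smallmatrix}0&v_-\\\sigma^2w&0\end{smallmatrix}\right)$, so $\|T\|_{\rm op}=s/2$. The reverse triangle inequality in the direction $\log a$ gives $o_c\ge s(c)/2>0$.

**The penalty.** Smoothness of $T$ and $b$ gives $O_r\sim o_cr$ and $F_r,L_r=O(r)$. Also, $p_c(\varepsilon-\eta)-p_c\sim f_c(\varepsilon)\eta$ as $\eta\downarrow0$. The cap at one plays no role, since $p_c\le1/2$.

Put $\Lambda=\log(1/r)$. The choice $\rho=r$ has $\eta_r(\rho)\sim2o_cr\Lambda$ and gives the upper asymptotic bound. Any $\rho\ge r\Lambda^2$ costs at least $r\Lambda^2$, which is of larger order. Every smaller $\rho$ has
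$$\eta_r(\rho)\ge2O_r(\Lambda-2\log\Lambda)\sim2o_cr\Lambda .$$
Monotonicity of $p_c(\cdot)$ gives the matching lower bound. □

## D INFORMATIVE OBSERVATIONS

*Proof of Theorem 4.* Write $X=y+\sqrt t\,\zeta$. By Bayes' formula, the posterior law of $\zeta$ is $\mathcal N(0,I_2)$ reweighted by
$$\omega_\theta=\exp\sum_{i=\pm}\frac{y_i^2-X_i^2}{2v_i}=\exp\Big(-\sqrt t\sum_i\frac{y_i\zeta_i}{v_i}-t\sum_i\frac{\zeta_i^2}{2v_i}\Big).$$
Below, probabilities and expectations refer to $\zeta\sim\mathcal N(0,I_2)$. The event $E_t=\{2X_+X_->\varepsilon\}$ does not depend on $\theta$, and $p_\theta=\mathbb E[\omega_\theta\mathbf 1_{E_t}]/\mathbb E\omega_\theta$.

The $v_i$ are bounded away from zero on $K$. For bounded $y$ and $t\le1$, Taylor's formula for the exponential gives
$$\Big|\omega_\theta-1+\sqrt t\sum_iy_i\zeta_i/v_i\Big|\le Ct(1+\|\zeta\|^4)e^{C\|\zeta\|}.$$
The right side has expectation $O(t)$. Hence, uniformly, $\mathbb E\omega_\theta=1+O(t)$ and
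$$p_\theta=\Pr(E_t)-\sqrt t\sum_i\frac{y_i}{v_i}\,\mathbb E[\zeta_i\mathbf 1_{E_t}]+O(t).\tag{6}$$
The first term has no oscillation in $\theta$, which proves part 1.

Under the margin condition, there is a uniform $\delta>0$ such that $2X_+X_--\varepsilon$ has constant sign on $\|X-y\|<\delta$. One of $E_t$ and its complement therefore has probability at most $\Pr(\|\zeta\|\ge\delta/\sqrt t)=e^{-\delta^2/(2t)}$. The first formula for $\omega_\theta$ shows that it is uniformly bounded. For small $t$, the same event thus has posterior probability at most $Ce^{-\delta^2/(2t)}$ for every $\theta\in K$. This proves part 2.

On the boundary, $E_t=\{(y_++\sqrt t\,\zeta_+)\zeta_->-y_-\zeta_+\}$. Let $E_0$ be the half-plane obtained at $t=0$. Given $\zeta_+$ with $\sqrt t\,|\zeta_+|\le y_+/2$, the thresholds for $\zeta_-$ in these two events differ by $O(\sqrt t\,\zeta_+^2)$. The remaining values of $\zeta_+$ have exponentially small probability. Since $(1+|z|)\varphi(z)$ is bounded,
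$$\mathbb E[\zeta\mathbf 1_{E_t}]=\mathbb E[\zeta\mathbf 1_{E_0}]+O(\sqrt t)=\varphi(0)\frac{(y_-,y_+)}{\|y\|}+O(\sqrt t).$$
Inserting this in (6) proves the expansion in part 3. Positivity follows because $v_+^{-1}+v_-^{-1}$ is proportional to $a^{-2}$ at fixed $\ell$.

Finally, under repeated observations, the transformed sample means $y_n$ are sufficient and have noise variance $t=\sigma^2/n$. They converge almost surely to the true $(X_+,X_-)$. That vector has a density, so $2X_+X_-\ne\varepsilon$ almost surely. Part 2 then applies for all large $n$, which proves part 4. □
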